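# Safe Stratification for Aggregation Queries with Expensive Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating the mean of a statistic over the records that match a predicate, using $N$ predicate evaluations and $K$ equal-sized strata formed from a proxy. We ask whether the strata can be used *safely*, so that the mean squared error (MSE) never exceeds that of uniform sampling. Proportional stratification is safe for ordinary means but not here: it can multiply the MSE by up to $2.0625\ldots$, and this constant is sharp. Among algorithms that choose strata from predicate outcomes, a safe improvement exists if and only if $K\ge3$ and $N\ge4$, and it must be adaptive. We also find the best asymptotic MSE of such algorithms. They can keep the whole gain of proportional stratification except its component along the vector of positive rates. A two-stage algorithm attains this limit by steering Stage 2 with the Stage 1 draws that *failed* the predicate.

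| Symbol | Description |
|---|---|
| $p_k,\ q_k$ | positive rate of stratum $k$, and $1-p_k$ |
| $\mu_k,\ \sigma_k^2$ | mean and variance of a matching record in stratum $k$ |
| $\mu$ | target, $\sum_k p_k\mu_k/\sum_k p_k$ |
| $b_k,\ v_k$ | $p_k(\mu_k-\mu)$ and $p_k(\sigma_k^2+(\mu_k-\mu)^2)$ |
| $\bar x,\ \langle x,y\rangle,\ \Vert x\Vert^2$ | $\frac1K\sum_k x_k$, $\ \frac1K\sum_k x_ky_k$ and $\langle x,x\rangle$ |
| $\mathcal H$ | $\{x\in\mathbb R^K:\bar x=0\}$, which contains $b$ |
| $a$ | $p-\bar p\mathbf 1$ |
| $x^\perp$ | component of $x$ orthogonal to $\mathbf 1$ and $p$ |
| $B_k,\ B$ | number of matches drawn from stratum $k$, and in total |
| $\bar X$ | unweighted average of the matches ($0$ if $B=0$) |
| $\mathbb E_0,\ \mathrm{MSE}_0$ | expectation and MSE under uniform sampling |

*Table 1: Notation.*

## 1 Setup

We use the sampling model of ABae (Kang et al., 2021a,b), with $K\ge2$ equal-sized strata sampled with replacement. A draw from stratum $k$ matches with probability $p_k$ and then reveals its statistic. Otherwise it is a *miss*. An *instance* is a choice of these $K$ laws with $\bar p>0$ and finitely many values of the statistic.

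An algorithm chooses $N$ strata in sequence, possibly adaptively and at random, and returns an estimate $\hat\mu$. If it stops early, we pad it with ignored draws. *Uniform sampling* chooses the strata independently and uniformly and returns $\bar X$. We say that an algorithm

- is **safe** if $\mathrm{MSE}\le\mathrm{MSE}_0$ on every instance;
- is a **safe improvement** if, in addition, the inequality is sometimes strict;
- is **predicate-driven** if its choices of strata do not use the values of the statistic. Its output is unrestricted.

A predicate-driven algorithm produces one labeled sample that serves every statistic. All nonadaptive algorithms are predicate-driven.

Kang et al. compare ABae with an oracle allocation at the level of rates. We ask instead whether a proxy of unknown quality can be used with no possibility of loss. The answer involves three constants:

$$V_{\rm unif}=\frac{\bar v}{\bar p^2},\qquad V_{\rm safe}=\frac{\bar v-\|b^\perp\|^2}{\bar p^2},\qquad V_{\rm strat}=\frac{\bar v-\|b\|^2}{\bar p^2}.$$

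The outer two are the classical limits of $N\cdot\mathrm{MSE}$ under uniform sampling and proportional stratification (Durbin, 1958; Cochran, 1977). We show that the middle one is the best limit for safe predicate-driven algorithms when the rates are positive and not all equal.

The closest earlier results concern other targets. For an ordinary mean, proportional stratification is safe (Cochran, 1977), although it can hurt when sampling without replacement (Klaassen and Lenstra, 2008). Joshi (1966) studied the joint admissibility of a design and an estimator. In best-arm identification, the error exponent of uniform allocation can be uniformly improved with three arms (Imbens et al., 2025) but not with two (Wang et al., 2024). We know of no earlier finite-sample result of this kind for conditional means.

## 2 Algorithm

Let $d_k=K\mathbf 1_k-\mathbf 1\in\mathcal H$, where $\mathbf 1_k$ is the $k$th coordinate vector. We write matrices and derivatives in an orthonormal basis of $\mathcal H$. Then

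$$\|d_k\|^2=K-1,\qquad \frac1K\sum_k x_kd_k=x-\bar x\mathbf 1,\qquad \frac1K\sum_k d_kd_k^{\mathsf T}=\mathrm{Id}.\tag{1}$$

The parameters are integers $2\le M\le N_1$ and $N_2=N-N_1\ge2$, and a function $\psi:\mathcal H\times\mathcal H\to[0,\infty)$. For lists of strata $\mathbf l=(l_1,\dots,l_M)$ and $\mathbf k=(k_1,\dots,k_{N_2})$, put

$$\hat\alpha=\frac1M\sum_s d_{l_s},\qquad y=\frac1{\sqrt{N_2}}\sum_i d_{k_i}.$$

Let $\hat\alpha^{st}$ and $y^{ij}$ be the same expressions with the two indicated summands deleted. Define

$$A_{st}(x,x')=\langle d_{l_s},d_{l_t}\rangle\langle x,x'\rangle-\langle d_{l_s},x\rangle\langle d_{l_t},x'\rangle,$$

$$C(\mathbf k,\mathbf l)=\frac1{2N_2M(M-1)}\sum_{s\ne t}\sum_{i\ne j}A_{st}(d_{k_i},d_{k_j})\,\psi(y^{ij},\hat\alpha^{st}).$$

**Algorithm 1 (SafeStrat).**

1. *Stage 1.* Make $N_1$ uniform draws.
2. If there are fewer than $M$ misses, choose $\mathbf k$ uniformly.
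3. Otherwise, let $\mathbf l$ list the strata of the first $M$ misses, and choose $\mathbf k$ with probability $K^{-N_2}(1-C(\mathbf k,\mathbf l))$.
4. *Stage 2.* Draw once from each of $k_1,\dots,k_{N_2}$.
5. Return $\bar X$, computed from both stages.

Since $\sum_kd_k=0$, the weights in line 3 sum to one. We call the parameters *feasible* if $C\le1$ for all $\mathbf k,\mathbf l$, so that these weights are probabilities.

The misses reveal the direction of $a$ without affecting $\bar X$. Stage 2 uses them to balance its stratum counts in the directions orthogonal to $a$.

## 3 Analysis (Limits on Safe Algorithms)

We first show that safety determines the estimator, even for algorithms that are not predicate-driven. This rules out reweighted estimators such as ABae's. The proof adapts the stepwise Bayes argument (see Meeden et al., 1985).

**Lemma 3.1 (Form of $\hat\mu$).** *Every safe algorithm returns $\bar X$ almost surely on every instance.*

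*Proof.* Consider instances whose strata share a rate $\bar p\in(0,1)$ and a value distribution $F$. Given the multiset $X$ of matching values, the law of the run does not depend on $(\bar p,F)$. Put $g(X)=\mathbb E[(\hat\mu-\bar X)^2\mid X]$ and $h(X)=\mathbb E[\hat\mu-\bar X\mid X]$. Safety makes these finite and gives

$$\mathbb E\big[g(X)+2h(X)(\bar X-\mu)\big]\le0.$$

Note that $h=0$ wherever $g=0$. Suppose that $g>0$ at some multiset. Choose one of least size $m$ and, subject to that, of minimal support $W$.

If $m=0$, taking $F$ concentrated at $0$ and $\bar p\to0$ gives a contradiction. If $m\ge1$, take $F$ supported on $W$, divide by $\bar p^m$, and let $\bar p\to0$. This yields

$$\sum_X\frac{m!}{\prod_x m_x!}\prod_{x\in W}F_x^{m_x}\Big[g(X)+2h(X)\Big(\bar X-\sum_x xF_x\Big)\Big]\le0,$$

where $X$ has size $m$, support exactly $W$, and multiplicities $m_x$.

Integrate over the simplex against $\prod_xF_x^{-1}$. Each term becomes a positive multiple of a Dirichlet$(m_x)_{x\in W}$ expectation, under which $\sum_x xF_x$ has mean $\bar X$. So a positive combination of the $g(X)$ is at most zero, a contradiction.

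Finally, the law of the run on any instance is absolutely continuous with respect to its law on an instance with identical strata, $\bar p=1/2$, and the same set of values. ∎

Now consider a predicate-driven algorithm that returns $\bar X$. For predicate outcomes $o\in\{0,1\}^N$, let $H=\{i:o_i=1\}$. Let $\pi(\mathbf k,o)=\prod_{i=1}^N\pi_i(k_i\mid k_{<i},o_{<i})$ be the product of the algorithm's selection probabilities. Expanding the squared error gives

$$\mathrm{MSE}=\sum_{o,\mathbf k}\pi(\mathbf k,o)\,L_H\prod_{i\notin H}q_{k_i},\tag{2}$$

where $L_\emptyset=\mu^2$ and otherwise

$$L_H=\frac1{|H|^2}\Big[\sum_{i\in H}v_{k_i}\prod_{h\in H\setminus\{i\}}p_{k_h}+\sum_{i\ne j\in H}b_{k_i}b_{k_j}\prod_{h\in H\setminus\{i,j\}}p_{k_h}\Big].$$

**Lemma 3.2 (No Gain Along One Direction).** *Let $\lambda\in\mathcal H$. A safe predicate-driven algorithm has $\mathrm{MSE}=\mathrm{MSE}_0$ on every instance of the form*

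$$p=\bar p\mathbf 1+\xi\lambda,\qquad b=\eta\lambda,\qquad v=\bar p\sigma^2\mathbf 1+\zeta\lambda.$$

*Proof.* Substitute into (2), and expand according to the set $J$ of draws that contribute a factor $\lambda_{k_i}$. The set $J=\emptyset$ gives $\mathrm{MSE}_0$. For $J\neq\emptyset$, put

$$c_J(o)=\sum_{\mathbf k}\pi(\mathbf k,o)\prod_{i\in J}\lambda_{k_i}.$$

Let $c_{rmj}$ be the sum of $(-1)^{r-j}c_J(o)$ over all $(J,o)$ with $|J|=r$, $|H\setminus J|=m$ and $|H\cap J|=j$. Then

$$\mathrm{MSE}-\mathrm{MSE}_0=\sum_{r\ge1}\sum_{m=0}^{N-r}\bar p^m\bar q^{N-r-m}R_{rm},$$

$$R_{rm}=\sum_{j=0}^r c_{rmj}\,\frac{m\sigma^2\xi^r+j\zeta\xi^{r-1}+j(j-1)\eta^2\xi^{r-2}}{(m+j)^2}.$$

When $m=j=0$, the fraction is read as $\mu^2\xi^r$.

A stratum is chosen before its outcome is seen, so $c_J(o)$ does not depend on $o_{\max J}$. Flipping that bit preserves $r$ and $m$ and changes $j$ by one. Hence

$$\sum_jc_{rmj}=0.\tag{3}$$

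Suppose some polynomial $R_{rm}$ is nonzero, and take the lexicographically first such $(r,m)$. Fix $\bar p\in(0,1)$, $\sigma>0$ and $\mu$. Every sufficiently small $(\xi,\eta,\zeta)$ comes from an instance, because then $0<p_k<1$ and $b_k^2<p_kv_k$. Scale $(\xi,\eta,\zeta)$ to zero, and then let $\bar p\to0$. Safety forces the leading coefficient $R_{rm}$ to be nonpositive for all $\xi,\eta,\zeta,\mu$ and $\sigma>0$.

Set $\xi=1$ and $s_i=\sum_{j:\,m+j>0}c_{rmj}\,j^i/(m+j)^2$. If $m\ge1$, then

$$R_{rm}=m\sigma^2s_0+\zeta s_1+\eta^2(s_2-s_1).$$

Nonpositivity gives $s_1=0$, $s_0\le0$ and $s_2\le0$. But (3) says $m^2s_0+2ms_1+s_2=0$, so all three vanish.

If $m=0$, the first term is $c_{r00}\mu^2$ instead. We get $s_1=0$, $c_{r00}\le0$ and $s_2\le0$, while (3) says $c_{r00}+s_2=0$. In both cases $R_{rm}\equiv0$, a contradiction. ∎

**Proposition 3.1 (Form of the Gain).** *A safe predicate-driven algorithm satisfies*

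$$P(B=0)=\bar q^N,\qquad \mathbb E[B_k/B^2;B>0]=\frac{p_k}{K\bar p}\,\mathbb E_0[1/B;B>0].\tag{4}$$

*Its gain $\mathrm{MSE}_0-\mathrm{MSE}$ equals $G_p(b)$, where $G_p$ is a positive semidefinite quadratic form on $\mathcal H$ whose coefficients are polynomials in $p$ of degree at most $N-2$. Moreover, $G_p(b)=G_p(b^\perp)$, and $G_p=0$ when $p$ is constant.*

*Proof.* By (2),

$$\mathrm{MSE}=\mu^2P(B=0)+\sum_kD_k(p)v_k-G_p(b),$$

where $p_kD_k=\mathbb E[B_k/B^2;B>0]$ and $G_p$ is a quadratic form with coefficients of the stated degree. For uniform sampling, write $D_k^0$ for $D_k$, and note that the form vanishes on $\mathcal H$. Fix $p\in(0,1)^K$.

Lemma 3.2 with $\lambda=a$ and the constant statistic $1$ gives $P(B=0)=\bar q^N$. Safety with $b=0$ and $v=\mathbf 1_k$ gives $D_k\le D_k^0$. Lemma 3.2 with $b=0$ and $v=\mathbf 1$ gives $\sum_kD_k=\sum_kD_k^0$. So $D_k=D_k^0$ for every $k$, which proves (4) and identifies the gain as $G_p(b)$.

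Every $b\in\mathcal H$ occurs in an instance where $v$ is a large multiple of $\mathbf 1$. Hence $G_p$ is positive semidefinite. Lemma 3.2 with $b=\lambda=a$ gives $G_p(a)=0$, so $a$ lies in the kernel and $G_p(b)=G_p(b^\perp)$. If $p$ is constant, the lemma with $\lambda=b$ and $\xi=0$ gives $G_p(b)=0$. Continuity extends (4), semidefiniteness and both vanishing statements to the boundary of the cube. ∎

**Corollary 3.1.** *There is no predicate-driven safe improvement if $K=2$ or $N\le3$. There is no nonadaptive safe improvement for any $K$ and $N$.*

*Proof.* If $K=2$, then $p$ is constant or $b^\perp=0$. If $N\le3$, then $p\mapsto G_p(b)$ is affine, nonnegative on the cube, and zero at its center, so it vanishes.

For a nonadaptive algorithm with stratum counts $n_k$, (4) says $\mathbb E\prod_kq_k^{n_k}=\bar q^N$ for all $q$. The counts therefore have the same multinomial law as under uniform sampling, and the MSEs agree. ∎

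The second identity in (4) is a weighted form of unbiasedness, which allows a Cramér–Rao argument.

**Proposition 3.2 (MSE Lower Bound).** *Take one safe predicate-driven algorithm for each $N$. On every instance with all $p_k>0$, we have $\liminf_N N\cdot\mathrm{MSE}\ge V_{\rm safe}$.*

*Proof.* We have $\mathrm{MSE}_0=\mu^2\bar q^N+(\bar v/\bar p)\mathbb E_0[1/B;B>0]$, so $N\cdot\mathrm{MSE}_0\to V_{\rm unif}$ by Lemma 6.1. By Proposition 3.1, it suffices to show that $\limsup NG_p(c)\le\|c\|^2/\bar p^2$ for each $c\in\mathcal H$.

Consider the statistic equal to $x_k=c_k/p_k$ throughout stratum $k$. It has $\mu=0$ and $b=c$. Put

$$\mathcal I=\bar v-\|c\|^2=\frac1K\sum_kp_kq_kx_k^2.$$

We must show that $\liminf N\,\mathbb E\bar X^2\ge\mathcal I/\bar p^2$, and we may assume $\mathcal I>0$. Below, $1/B$ is read as $0$ when $B=0$.

By (4), $\mathbb E[(\bar X-\mu)/B]=0$ for all rate vectors. Differentiate this finite sum along the path $p_k+\theta p_kq_kx_k$ at $\theta=0$. The derivative of $\mu$ is $\mathcal I/\bar p$, and the score is $Z=\sum_ix_{k_i}(o_i-p_{k_i})$. Thus $\mathbb E[\bar XZ/B]=(\mathcal I/\bar p)\,\mathbb E[1/B]$, and Cauchy–Schwarz gives

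$$\mathbb E\bar X^2\ge\frac{\mathcal I^2}{\bar p^2}\cdot\frac{\mathbb E[1/B]^2}{\mathbb E[Z^2/B^2]}.\tag{5}$$

Safety for the indicator of stratum $k$ shows that $B_k/B\to p_k/(K\bar p)$ in probability. Let $n_k$ count the draws from stratum $k$. The martingale $B_k-p_kn_k$ has second moment at most $N$, so

$$\frac{n_k}N=\frac{B}{NK\bar p}+o_P(1).$$

Summing over $k$ gives $B/N\to\bar p$, and then $n_k/N\to1/K$. Therefore $\mathbb EZ^2/N\to\mathcal I$.

Lemma 6.2 gives $\mathbb EZ^4=O(N^2)$. Also, $B$ stochastically dominates $\mathrm{Bin}(N,\min_kp_k)$, so $N/B$ has bounded moments by Lemma 6.1. Hence $N\,\mathbb E[1/B]\to1/\bar p$ and $N\,\mathbb E[Z^2/B^2]\to\mathcal I/\bar p^2$. Substituting into (5) finishes the proof. ∎

## 4 Analysis

We now show that SafeStrat is safe and attains $V_{\rm safe}$. Throughout, $K\ge3$. The argument has two steps.

1. Compute the exact gain for any feasible parameters, and observe that it is nonnegative.
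2. Construct feasible parameters whose gain matches Proposition 3.2.

### 4.1 Big-O Convention

In this section, constants in $O(\cdot)$ depend only on $K$. For a function $g$ on $\mathcal H$, let

$$\|g\|_*=\max_{|\beta|\le3}\ \sup_y\,(1+\|y\|)^2|\partial^\beta g(y)|.$$

### 4.2 Stage 1

Let $\mathcal E$ be the event that Stage 1 has at least $M$ misses. The run of SafeStrat has density $1-C\,1_{\mathcal E}$ with respect to uniform sampling, so we compute under uniform sampling. If $\bar q=0$, the two algorithms coincide. Otherwise, put $\alpha=-a/\bar q$.

**Lemma 4.1 ($A_{12}$ Expectation).** *On $\mathcal E$, condition on everything in the run except $l_1$ and $l_2$. For $x,x'\in\mathcal H$, the conditional mean of $A_{12}(x,x')$ is $\|\alpha\|^2\langle x^\perp,x'^\perp\rangle$.*

*Proof.* Given the predicate outcomes, the strata of the misses are independent of each other and of the rest of the run, with probabilities $q_k/(K\bar q)$. By (1), each $d_{l_s}$ has mean $\alpha$. The conditional mean is therefore $\|\alpha\|^2\langle x,x'\rangle-\langle\alpha,x\rangle\langle\alpha,x'\rangle$, and $\alpha$ is parallel to $a$. ∎

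### 4.3 Stage 2

**Lemma 4.2 (Exact Gain).** *Let $B'$ count the matches among all draws except the first two of Stage 2. For feasible parameters,*

$$\mathrm{MSE}_0-\mathrm{MSE}=(N_2-1)\,\|\alpha\|^2\,\|b^\perp\|^2\ \mathbb E_0\Big[\frac{\psi(y^{12},\hat\alpha^{12})}{(B'+2)^2};\mathcal E\Big]\ge0.\tag{6}$$

*Proof.* The gain is $\mathbb E_0[C(\bar X-\mu)^2;\mathcal E]$. By symmetry and Lemma 4.1, it equals

$$\frac{N_2-1}2\,\|\alpha\|^2\ \mathbb E_0\big[\langle d_{k_1}^\perp,d_{k_2}^\perp\rangle\,\psi(y^{12},\hat\alpha^{12})\,(\bar X-\mu)^2;\mathcal E\big].$$

Condition on the other $N-2$ draws, which fixes $\mathcal E$ and the factor $\psi$. Let $S$ be the sum of their matching values, each centered at $\mu$. Let $L$ be the squared error obtained from these draws alone. Given $k_1=k$ and $k_2=h$, the expected squared error is

$$\begin{aligned}
&q_kq_hL+\frac{q_h(p_kS^2+2Sb_k+v_k)+q_k(p_hS^2+2Sb_h+v_h)}{(B'+1)^2}\\
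&\quad+\frac{p_kp_hS^2+p_h(2Sb_k+v_k)+p_k(2Sb_h+v_h)+2b_kb_h}{(B'+2)^2}.
\end{aligned}$$

By (1), $K^{-2}\sum_{k,h}\langle d_k^\perp,d_h^\perp\rangle x_kx'_h=\langle x^\perp,x'^\perp\rangle$ for all $x,x'\in\mathbb R^K$. Since $p^\perp=q^\perp=0$, only the term $2b_kb_h$ survives. It contributes $2\|b^\perp\|^2/(B'+2)^2$. ∎

It remains to make $\psi$ large while keeping $C\le1$. We use a discrete Gaussian integration by parts, of the leave-out kind familiar from Stein's method. Let $\varphi$ be the standard Gaussian density on $\mathcal H$.

**Lemma 4.3 (Leave-Two-Out Expansion).** *Uniformly in $\mathbf k$,*

$$\frac1{N_2}\sum_{i\ne j}d_{k_i}d_{k_j}^{\mathsf T}\,g(y^{ij})=\frac{\nabla^2(\varphi g)(y)}{\varphi(y)}+O\Big(\frac{\|g\|_*}{\sqrt{N_2}}\Big),$$

*and both sides are $O(\|g\|_*)$.*

*Proof.* Stratum $k$ has frequency $(1+y_k/\sqrt{N_2})/K$ in $\mathbf k$. So the bounded matrix $\Sigma=N_2^{-1}\sum_id_{k_i}d_{k_i}^{\mathsf T}$ equals $\mathrm{Id}+O(\|y\|/\sqrt{N_2})$.

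Expand $g(y-(d_{k_i}+d_{k_j})/\sqrt{N_2})$ to second order, sum over all $(i,j)$, and subtract the diagonal. The main terms are

$$yy^{\mathsf T}g-\Sigma\nabla g\,y^{\mathsf T}-y\nabla g^{\mathsf T}\Sigma+\Sigma\nabla^2g\,\Sigma-\Sigma g.$$

The other second-order terms total $O(\|y\|\,\|\nabla^2g(y)\|/\sqrt{N_2})$. The Taylor remainders and the error on the diagonal total $O(\|g\|_*/\sqrt{N_2})$. Replacing $\Sigma$ by $\mathrm{Id}$ costs the same amount and turns the display into $\nabla^2(\varphi g)/\varphi$. Each of its terms is $O(\|g\|_*)$. ∎

For $z\in\mathcal H\setminus\{0\}$, write $y=y'+y''$ with $y'$ parallel and $y''$ orthogonal to $z$. Let

$$\varphi_\tau(y'')=(2\pi\tau)^{-(K-2)/2}e^{-\|y''\|^2/(2\tau)}.$$

For $0<\epsilon<1/2$, define $\psi_\epsilon(y,0)=0$ and

$$\psi_\epsilon(y,z)=(1-\epsilon)^{K/2}\,\frac{\|z\|^2}{\|z\|^4+\epsilon}\,e^{-\epsilon\|y'\|^2}\int_\epsilon^{1-\epsilon}\frac{\varphi_\tau(y'')}{\varphi_1(y'')}\,d\tau.$$

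In the next two lemmas, take $N_1=\lceil N^{1/2}\rceil$, $M=\lceil N^{1/4}\rceil$ and $\psi=\psi_\epsilon$.

**Lemma 4.4 ($C$ Upper Bound).** *For fixed $\epsilon$, these parameters are feasible for all large $N$.*

*Proof.* The function $\psi_\epsilon(\cdot,z)$ is a rotation of a fixed Schwartz function, multiplied by a continuous scalar that vanishes at $z=0$. Hence $z\mapsto\psi_\epsilon(\cdot,z)$ is bounded and uniformly continuous in $\|\cdot\|_*$ on the ball $\|z\|^2\le K-1$.

Since $\hat\alpha^{st}=\hat\alpha+O(1/M)$, Lemma 4.3 lets us replace $\hat\alpha^{st}$ by $\hat\alpha$ in $C$. The error is $o(1)$, uniformly in $\mathbf k$ and $\mathbf l$. Up to $O(1/M)$, the average of the forms $A_{st}$ is

$$\|\hat\alpha\|^2\langle x,x'\rangle-\langle\hat\alpha,x\rangle\langle\hat\alpha,x'\rangle.$$

If $\hat\alpha=0$, then $C=o(1)$. Otherwise, let $\Delta''$ be the Laplacian in the directions orthogonal to $\hat\alpha$. Lemma 4.3 and the heat equation $\frac12\Delta''\varphi_\tau=\partial_\tau\varphi_\tau$ give, uniformly,

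$$\begin{aligned}
C&=\frac{\|\hat\alpha\|^2}2\cdot\frac{\Delta''(\varphi\,\psi_\epsilon(\cdot,\hat\alpha))(y)}{\varphi(y)}+o(1)\\
&=(1-\epsilon)^{K/2}\frac{\|\hat\alpha\|^4}{\|\hat\alpha\|^4+\epsilon}\,e^{-\epsilon\|y'\|^2}\,\frac{\varphi_{1-\epsilon}(y'')-\varphi_\epsilon(y'')}{\varphi_1(y'')}+o(1).
\end{aligned}$$

As $\varphi_{1-\epsilon}/\varphi_1\le(1-\epsilon)^{-(K-2)/2}$, we obtain $C\le1-\epsilon+o(1)$. ∎

**Lemma 4.5 (Gain Lower Bound).** *There is $N_0(\epsilon,K)$ such that, for $N\ge N_0$, the parameters are feasible and every instance with $\|a\|^4\ge\sqrt\epsilon$ satisfies*

$$N(\mathrm{MSE}_0-\mathrm{MSE})\ge\big(1-O(\sqrt\epsilon)\big)\frac{\|b^\perp\|^2}{\bar p^2}.$$

*Proof.* By (6), the left side is $\Gamma_N(p)\|b^\perp\|^2/\bar p^2$, where $\Gamma_N$ depends on the instance only through $p$.

Let $p^{(N)}$ converge to a nonconstant $p$. Under uniform sampling, $P(\mathcal E)\to1$, while $\hat\alpha^{12}\to\alpha$ and $B'/N\to\bar p$ in probability. By (1) and the central limit theorem, $y^{12}$ converges in law to a standard Gaussian on $\mathcal H$. Fatou's lemma gives

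$$\liminf_N\Gamma_N(p^{(N)})\ge\|\alpha\|^2\int\varphi\,\psi_\epsilon(\cdot,\alpha)=(1-\epsilon)^{K/2}\,\frac{1-2\epsilon}{\sqrt{1+2\epsilon}}\cdot\frac{\|\alpha\|^4}{\|\alpha\|^4+\epsilon}.$$

Since $\|\alpha\|\ge\|a\|$, the right side is $1-O(\sqrt\epsilon)$ on the compact set $\{p:\|a\|^4\ge\sqrt\epsilon\}$. The bound holds along every convergent sequence in this set, so it holds uniformly for large $N$. ∎

### 4.4 Final Result

**Theorem 1.**

1. *A predicate-driven safe improvement exists if and only if $K\ge3$ and $N\ge4$. Two stages suffice, and one stage never does.*
2. *For $K\ge3$, there are parameters depending only on $K$ and $N$ such that SafeStrat is safe for every $N\ge4$ and*
$$N\cdot\mathrm{MSE}\to V_{\rm safe}$$
*on every instance whose rates are positive and not all equal.*
3. *No sequence of safe predicate-driven algorithms has a smaller lower limit on any such instance. When all rates are equal, no safe predicate-driven algorithm gains anything.*

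*Proof.* The negative statements are Corollary 3.1 and Propositions 3.1 and 3.2.

For existence in part 1, take $M=N_2=2$ and $\psi\equiv(K-1)^{-2}$. Since $|A_{st}(d_k,d_h)|\le2(K-1)^2$, we have $|C|\le1$. By (6), the algorithm is safe, and its gain is positive whenever $a\ne0$ and $b^\perp\ne0$. Such instances exist when $K\ge3$.

For part 2, let $\epsilon_N\to0$ slowly enough that $N\ge N_0(\epsilon_N,K)$ for all large $N$. Use $\psi_{\epsilon_N}$ for those budgets, and the parameters of part 1 for the rest. Lemma 4.2 gives safety, Lemma 4.5 gives $\limsup N\cdot\mathrm{MSE}\le V_{\rm safe}$, and Proposition 3.2 gives the matching lower limit. ∎

The gain can be large. With $p=(0.7,0.8,0.9)$, all $\sigma_k=0$ and $b=(1,-2,1)$, we have $V_{\rm safe}=V_{\rm strat}\approx0.204\,V_{\rm unif}$.

## 5 Proportional Stratification

### 5.1 Worst-Case Loss

**Overview.** Suppose $K$ divides $N$. Proportional stratification draws $N/K$ records from each stratum and returns $\bar X$. This is ABae's estimator applied to its first stage. It violates (4), so it is unsafe at every budget.

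For example, let $K=N=2$ and $p=(1,\frac12)$. Let the statistic be a fair sign in the first stratum and $0$ in the second. The MSE is $5/8$, whereas $\mathrm{MSE}_0=7/16$.

**Theorem 2.** *Proportional stratification satisfies $\mathrm{MSE}\le\kappa\,\mathrm{MSE}_0$ on every instance, where*

$$\kappa=e\Big/\sum_{j\ge1}\frac1{j\cdot j!}=2.0625\ldots.$$

*No smaller constant holds for all $K$ and $N$.*

*Proof.* Index $p_i,b_i,v_i$ by the draws, so that $\sum_ib_i=0$. The event $B=0$ contributes $\mu^2\prod_iq_i\le\mu^2\bar q^N$. Let $S$ be the sum of the matching values centered at $\mu$. Under either design, the rest of the MSE is

$$\int_0^1\mathbb E[t^{B-1}S^2]\ln(1/t)\,dt.$$

Fix $t\in(0,1)$. Put $\phi_i=q_i+tp_i$ and $\Phi=\prod_i\phi_i$. Let $\bar\phi$ be the average of all the $\phi_i$, and let $\chi$ be the average of the $N-1$ largest. Under uniform sampling, $\mathbb E_0[t^{B-1}S^2]=N\bar v\,\bar\phi^{N-1}$. We claim that under stratification

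$$\mathbb E[t^{B-1}S^2]\le N\bar v\,\chi^{N-1}.\tag{7}$$

Put $u_i=\phi_i/\chi$ and $z_i=tb_i^2/\phi_i$. Then $z_i\le v_i$, because $b_i^2\le p_iv_i$. Independence and $\sum_ib_i=0$ give

$$\mathbb E[t^{B-1}S^2]=\Phi\sum_i\frac{v_i-z_i}{\phi_i}+\Phi\,t\Big(\sum_i\frac{b_i(1-u_i)}{\phi_i}\Big)^2.$$

By AM–GM, $\Phi/\phi_i\le\chi^{N-1}$. By Cauchy–Schwarz, the last term is at most $\chi^{N-1}\sum_iz_i$ times

$$\prod_iu_i\cdot\sum_i\frac{(1-u_i)^2}{u_i}.\tag{8}$$

So (7) follows once we show that (8) is at most one.

Put $\beta_i=u_i-1-\ln u_i\ge0$. Since $\sum_i(u_i-1)=u_{\min}-1\le0$, we have $\prod_iu_i=e^{u_{\min}-1}e^{-\sum_i\beta_i}$. For each $i$,

$$e^{u_{\min}-1}\frac{(1-u_i)^2}{u_i}\le2\sinh\beta_i.$$

There are two cases.

- If $u_i\ge1$, then $2\ln u_i\le u_i-1/u_i$, which gives $(1-u_i)^2/u_i\le2\beta_i$.
- If $u_i<1$, then $e^{u_{\min}-1}/u_i\le e^{\beta_i}$. Also $2(1-u_i)\le\ln\frac{2-u_i}{u_i}$, which gives $(1-u_i)^2\le1-e^{-2\beta_i}$.

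Superadditivity of $\sinh$ now bounds (8) by $2e^{-\sum\beta_i}\sinh(\sum\beta_i)\le1$. This proves (7).

Next, $\chi/\bar\phi=1+(1-\phi_{\min}/\bar\phi)/(N-1)$ and $\phi_{\min}/\bar\phi\ge t$. Hence $\bar\phi^{N-1}\ge e^{t-1}\chi^{N-1}$. Both factors on the right are nondecreasing in $t$, and $\nu(dt)=\ln(1/t)\,dt$ is a probability measure on $(0,1)$. By Lemma 6.3,

$$\int\bar\phi^{N-1}d\nu\ge\int e^{t-1}d\nu\int\chi^{N-1}d\nu=\frac1\kappa\int\chi^{N-1}d\nu.$$

This proves the bound.

For sharpness, take $K=N$, $p=(1,0,\dots,0)$, and a fair sign as the statistic. Stratification has MSE one. Under uniform sampling, $B$ tends to a Poisson$(1)$ variable, so $\mathrm{MSE}_0=\mathbb E_0[1/B;B>0]\to1/\kappa$. ∎

### 5.2 Practical Considerations

The loss in Theorem 2 is a finite-sample effect, since $V_{\rm strat}\le V_{\rm unif}$. Theorem 1 shows that removing it entirely has a first-order price, namely $V_{\rm safe}-V_{\rm strat}$. A user who can tolerate the bounded loss may prefer ordinary stratification.

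The results have three limits. We give no rate for the convergence to $V_{\rm safe}$. The lower bounds use safety for arbitrarily rare predicates. For algorithms that allocate using the values of the statistic, as ABae does through $\hat\sigma_k$, only Lemma 3.1 applies, and we leave open whether they can safely beat $V_{\rm safe}$.

## 6 Appendix

The following standard facts are used above.

**Lemma 6.1 (Inverse Binomial Moments).** *If $B\sim\mathrm{Bin}(N,p)$ with $p>0$, then $\mathbb E[1/((B+1)\cdots(B+r))]\le(Np)^{-r}$ for every $r\ge1$. Consequently, for fixed $p$, each moment of $N/\max(B,1)$ is bounded in $N$, and $N\,\mathbb E[1/B;B>0]\to1/p$.*

**Lemma 6.2 (Azuma, 1967).** *If $Z$ is a sum of $N$ martingale differences bounded in absolute value by $c$, then $P(|Z|\ge t)\le2e^{-t^2/(2Nc^2)}$.*

**Lemma 6.3 (Chebyshev's Integral Inequality).** *If $f$ and $g$ are bounded and nondecreasing on an interval carrying a probability measure $\nu$, then $\int fg\,d\nu\ge\int f\,d\nu\int g\,d\nu$.*
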